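# Saddle Points in Generalized Geometric Programming via a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peterson's saddle-point characterization of optimality for geometric programs with closed convex functions is proved in full from the nearest-point property of closed convex sets, without biconjugation or subgradient inversion.

**Key words:** Saddle points, generalized geometric programming, geometric Lagrangian, P vectors, epigraphs, nearest points.

**TABLE OF CONTENTS**

1. Introduction
2. The unconstrained case
3. The constrained case (3.1. Saddle points; 3.2. Duality)

References

## 1. Introduction

A generalized geometric program keeps its linear structure in a cone and its nonlinear structure in functions of separate groups of variables. Its natural Lagrangian is built from the conjugates of those functions. The main result of Peterson [1, Theorem 4] is that, when the functions are closed and convex, the saddle points of this Lagrangian are exactly the pairs consisting of an optimal solution and a "P vector". It also translates each of the two saddle-point equations into explicit conditions.

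The proof in [1] evaluates the supremum of the Lagrangian over the dual variables at every primal point. This takes two sublemmas, the biconjugate theorem (both for the given functions and for indicators of their domains), the inversion rule for subgradients, and the geometric inequality of [2]. McLinden [4] and Boţ, Grad and Wanka [5] later placed Peterson's model within perturbational duality. That theory has a general saddle-point theorem, stated recently in [6, Proposition 2.1]. It too rests on biconjugation, and applying it still requires identifying the Lagrangian and unpacking the optimality conditions.

The proof below uses the fact that the theorem concerns only suprema that are *attained*. If a point lies outside an epigraph, adding the normal from its nearest point to the dual variables strictly improves them. Hence at a dual maximizer the point lies in the epigraph. This one step serves the objective and the constraints alike, and it treats zero multipliers, vertical normals and boundary points of domains without separate arguments. The evaluation of unattained suprema in [1, Lemma 4a] is neither needed nor reproved.

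Several ingredients are borrowed. The splitting of the Lagrangian into blocks, the cone argument and, in substance, the easy inequality of Lemma 2a come from [1]. Formula (2) is the familiar support function of an epigraph [3, section 13], on which [4] also builds. Adding a separating normal to a known affine minorant is the classical device for vertical half-spaces in the proof of [3, Theorem 12.1]. The contribution here is to apply that device once, at the maximizer, in place of the conjugate calculus.

There is one prerequisite. *If $F$ is a nonempty closed convex set in a Euclidean space, every point $z$ has a nearest point $q\in F$, and $\langle z-q,e-q\rangle\le 0$ for all $e\in F$.* (Existence follows from compactness. The inequality follows by differentiating $|z-q-\theta(e-q)|^2$ at $\theta=0^+$.)

Section 2 fixes the terminology and states the unconstrained theorem. Section 3 proves the constrained theorem, which contains it.

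## 2. The unconstrained case

Let $g$ be a real-valued function on a nonempty set $\mathcal C$ in Euclidean space $E_n$. It is *closed and convex* if its epigraph $\{(c,r)\mid c\in\mathcal C,\ g(c)\le r\}$ is closed and convex. Its *conjugate* is

$$h(y)=\sup_{c\in\mathcal C}\,[\langle c,y\rangle-g(c)],$$

with domain $\mathcal D$ the set on which this supremum is finite. For $x\in\mathcal C$, the relation $y\in\partial g(x)$ means that $g(x)+\langle c-x,y\rangle\le g(c)$ for all $c\in\mathcal C$. In other words, $c=x$ attains the supremum above. So, directly from the definitions, for $x\in\mathcal C$ and $y\in\mathcal D$,

$$\langle x,y\rangle-h(y)\le g(x),\quad\text{with equality if and only if } y\in\partial g(x).\tag{1}$$

A *cone* is a set closed under multiplication by positive scalars; it need not be convex or closed. Let $\mathcal X\subseteq E_n$ be a nonempty cone, with *dual cone* $\mathcal Y=\{y\mid \langle x,y\rangle\ge0\text{ for all }x\in\mathcal X\}$.

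**PROBLEM $\mathcal A$.** *Minimize $g$ over $\mathcal X\cap\mathcal C$, and denote the infimum by $\varphi$.*

The Lagrangian is $L(x;y)=\langle x,y\rangle-h(y)$. When $\varphi$ is finite, a *P vector* is a $y\in\mathcal D$ with $\inf_{x\in\mathcal X}L(x;y)=\varphi$.

**Theorem 1** ([1, Theorem 1]). *Let $g$ be closed and convex, let $x^*\in\mathcal X$ and $y^*\in\mathcal D$, and put $L^*=L(x^*;y^*)$.*

1. *The vector $x^*$ is optimal and $y^*$ is a P vector if and only if $\sup_{\mathcal D}L(x^*;\cdot)=L^*=\inf_{\mathcal X}L(\cdot\,;y^*)$. Then $L^*=g(x^*)=\varphi$.*
2. *The first of these two equations holds if and only if $x^*\in\mathcal C$ and $y^*\in\partial g(x^*)$. Then $L^*=g(x^*)$.*
3. *The second holds if and only if $y^*\in\mathcal Y$ and $\langle x^*,y^*\rangle=0$. Then $L^*=-h(y^*)$.*

This is the case $I=J=\emptyset$ of Theorem 2, whose proof does not use it.

## 3. The constrained case

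Let $I$ and $J$ be disjoint finite sets of positive integers, possibly empty. For each $k\in\{0\}\cup I\cup J$, let $g_k$ be a real-valued function on a nonempty set $C_k\subseteq E_{n_k}$, with conjugate $h_k$ on $D_k$. Vectors $x$ and $y$ in the product of these spaces have blocks $x^k$ and $y^k$. Let $X$ be a nonempty cone in that product, and let $Y$ be its dual cone. There are also vectors $\kappa=(\kappa_j)_{j\in J}$ and $\lambda=(\lambda_i)_{i\in I}$.

For $j\in J$ and $\kappa_j\ge0$, put

$$g_j^+(x^j,\kappa_j)=\begin{cases}\sup_{d\in D_j}\langle x^j,d\rangle&\text{if }\kappa_j=0,\\ \kappa_j\,g_j(x^j/\kappa_j)&\text{if }\kappa_j>0,\end{cases}$$

with domain $C_j^+$ the set of pairs for which this is defined and finite. For every index $k$ and every $\mu\ge0$, put

$$h_k^+(w,\mu)=\sup_{c\in C_k}\,[\langle c,w\rangle-\mu g_k(c)],\tag{2}$$

with domain $D_k^+$ the set of pairs for which this is finite. The supremum equals $\sup_{c\in C_k}\langle c,w\rangle$ when $\mu=0$ and $\mu h_k(w/\mu)$ when $\mu>0$, so (2) agrees with the two-case definition in [1]. Finally, set

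$$G(x,\kappa)=g_0(x^0)+\sum_J g_j^+(x^j,\kappa_j),\qquad H(y,\lambda)=h_0(y^0)+\sum_I h_i^+(y^i,\lambda_i),$$

on the respective domains

$$C=\{(x,\kappa)\mid x^k\in C_k\ (k\in\{0\}\cup I),\ (x^j,\kappa_j)\in C_j^+\ (j\in J)\},$$

$$D=\{(y,\lambda)\mid y^k\in D_k\ (k\in\{0\}\cup J),\ (y^i,\lambda_i)\in D_i^+\ (i\in I)\}.$$

**PROBLEM A.** *Minimize $G$ over $S=\{(x,\kappa)\in C\mid x\in X,\ g_i(x^i)\le0\ (i\in I)\}$, and denote the infimum by $\varphi$.*

### 3.1. Saddle points

Write

$$Z=\{(x,\kappa)\mid x\in X,\ \kappa\ge0\},\qquad T=\{(y,\lambda)\in D\mid y\in Y,\ h_j(y^j)\le0\ (j\in J)\},$$

and note that $S\subseteq Z$.

**DEFINITION.** The *geometric Lagrangian* on $Z\times D$ is

$$L(x,\kappa;y,\lambda)=\langle x,y\rangle-H(y,\lambda)-\sum_J\kappa_jh_j(y^j).$$

When $\varphi$ is finite, a *P vector* is a pair $(y,\lambda)\in D$ with $\inf_Z L(\cdot\,;y,\lambda)=\varphi$.

The theorem refers to the following conditions on $(x,\kappa;y,\lambda)$, required for all $i\in I$ and $j\in J$:

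- (a) $y^0\in\partial g_0(x^0)$;
- (b) either $\lambda_i=0$ and $\langle x^i,y^i\rangle=\sup_{c\in C_i}\langle c,y^i\rangle$, or $\lambda_i>0$ and $y^i\in\lambda_i\partial g_i(x^i)$;
- (c) $\lambda_ig_i(x^i)=0$;
- (d) either $\kappa_j=0$ and $\langle x^j,y^j\rangle=\sup_{d\in D_j}\langle x^j,d\rangle$, or $\kappa_j>0$ and $y^j\in\partial g_j(x^j/\kappa_j)$;
- (e) $\langle x,y\rangle=0$ and $\kappa_jh_j(y^j)=0$.

**Theorem 2** ([1, Theorem 4]). *Let every $g_k$ be closed and convex. Let $(x^*,\kappa^*)\in Z$ and $(y^*,\lambda^*)\in D$, put $L^*=L(x^*,\kappa^*;y^*,\lambda^*)$, and consider the saddle-point equations*

$$\sup_D L(x^*,\kappa^*;\cdot)=L^*,\tag{3}$$

$$\inf_Z L(\cdot\,;y^*,\lambda^*)=L^*.\tag{4}$$

1. *The pair $(x^*,\kappa^*)$ is optimal for problem A and $(y^*,\lambda^*)$ is a P vector if and only if (3) and (4) both hold. Then $L^*=G(x^*,\kappa^*)=\varphi$.*
2. *Equation (3) holds if and only if $(x^*,\kappa^*)\in S$ and the starred vectors satisfy (a)–(d). Then $L^*=G(x^*,\kappa^*)$.*
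3. *Equation (4) holds if and only if $(y^*,\lambda^*)\in T$ and the starred vectors satisfy (e). Then $L^*=-H(y^*,\lambda^*)$.*

**Proof.** Treat the index $0$ like an index in $J$ by putting $\kappa_0=1$ and $g_0^+(x^0,1)=g_0(x^0)$. Then $L$ is the sum of the blocks

$$\ell_k=\langle x^k,y^k\rangle-\kappa_kh_k(y^k)\quad(k\in\{0\}\cup J),\qquad \ell_i=\langle x^i,y^i\rangle-h_i^+(y^i,\lambda_i)\quad(i\in I).$$

We need two lemmas. The first only unwinds the definitions.

**Lemma 2a.** *On $S\times D$ we have $L\le G$, with equality if and only if (a)–(d) hold.*

*Proof.* For $k\in\{0\}\cup J$ we have $\ell_k\le g_k^+(x^k,\kappa_k)$. When $\kappa_k>0$, this is (1) at $x^k/\kappa_k$, multiplied by $\kappa_k$. When $\kappa_k=0$, it is the definition of $g_k^+$. The conditions for equality are (a) and (d).

For $i\in I$, the choice $c=x^i$ in (2) gives $\ell_i\le\lambda_ig_i(x^i)\le0$. The first inequality is an equality exactly when $x^i$ attains the supremum in (2), which is (b). The second is an equality exactly when (c) holds. Now add over all blocks. ∎

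The second lemma is the only place where closedness and convexity are used.

**Lemma 2b.** *Let $g_k$ be closed and convex. Fix $u\in E_{n_k}$ and a real number $t$, and define on $D_k^+$*

$$f(w,\mu)=\langle u,w\rangle-\mu t-h_k^+(w,\mu).$$

*If some $(w^*,\mu^*)\in D_k^+$ maximizes $f$ over the part of $D_k^+$ where $\mu\ge\mu^*$, then $u\in C_k$ and $g_k(u)\le t$.*

*Proof.* Let $(p,s)$ be the point of the epigraph of $g_k$ nearest to $(u,t)$. Put $v=u-p$, $\nu=s-t$ and $\delta=|v|^2+\nu^2$. For every $(c,r)$ in the epigraph, the nearest-point inequality gives

$$\langle c,v\rangle-\nu r\ \le\ \langle p,v\rangle-\nu s\ =\ \langle u,v\rangle-\nu t-\delta .$$

The choice $(c,r)=(p,s+1)$ shows that $\nu\ge0$. Now take $r=g_k(c)$, add the inequality $\langle c,w^*\rangle-\mu^*g_k(c)\le h_k^+(w^*,\mu^*)$, and take the supremum over $c\in C_k$. This shows that $(w^*+v,\mu^*+\nu)\in D_k^+$ and

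$$f(w^*+v,\mu^*+\nu)\ge f(w^*,\mu^*)+\delta .$$

Maximality forces $\delta=0$. Hence $(u,t)=(p,s)$ lies in the epigraph. ∎

*Assertion 2.* If $(x^*,\kappa^*)\in S$ and (a)–(d) hold, Lemma 2a gives $L(x^*,\kappa^*;\cdot)\le G(x^*,\kappa^*)=L^*$ on $D$, which is (3).

Conversely, assume (3). The set $D$ is a product with one factor for each block. So, with $(x^*,\kappa^*)$ fixed, each block takes its maximum value $\ell_k^*$ at the starred dual variables. There are three kinds of block.

- Let $i\in I$. The block $\ell_i$ is the function $f$ of Lemma 2b for $(u,t)=(x^{*i},0)$. Hence $x^{*i}\in C_i$ and $g_i(x^{*i})\le0$. Also $\ell_i^*\ge f(0,0)=0$.

- Let $k\in\{0\}\cup J$ with $\kappa_k^*>0$, and take $(u,t)=(x^{*k},\ell_k^*)/\kappa_k^*$. Maximality says that $\langle u,d\rangle-h_k(d)\le t$ on $D_k$, with equality at $d=y^{*k}$. Thus, for $(w,\mu)\in D_k^+$ with $\mu\ge1$,
$$f(w,\mu)=\mu\,[\langle u,w/\mu\rangle-h_k(w/\mu)-t]\le0=f(y^{*k},1).$$
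Lemma 2b gives $u\in C_k$ and $\ell_k^*=\kappa_k^*t\ge\kappa_k^*g_k(u)=g_k^+(x^{*k},\kappa_k^*)$.

- Let $j\in J$ with $\kappa_j^*=0$. Maximality says that $\sup_{d\in D_j}\langle x^{*j},d\rangle=\ell_j^*$, which is finite. Hence $(x^{*j},0)\in C_j^+$ and $\ell_j^*=g_j^+(x^{*j},0)$.

Therefore $(x^*,\kappa^*)\in S$, and summing gives $L^*\ge G(x^*,\kappa^*)$. By Lemma 2a, equality holds and (a)–(d) are satisfied.

*Assertion 3.* For fixed $(y,\lambda)\in D$, the function

$$L+H=\langle x,y\rangle+\sum_J\kappa_j\,[-h_j(y^j)]\tag{5}$$

is linear in $(x,\kappa)$. If $(y,\lambda)\in T$, each of its terms is nonnegative on the cone $Z$, and scaling toward the origin shows that its infimum is $0$. Otherwise, scaling up a suitable $x\in X$ or a suitable $\kappa_j$ sends it to $-\infty$. Hence

$$\inf_Z L(\cdot\,;y,\lambda)=\begin{cases}-H(y,\lambda)&\text{if }(y,\lambda)\in T,\\-\infty&\text{otherwise.}\end{cases}\tag{6}$$

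So (4) holds if and only if $(y^*,\lambda^*)\in T$ and every term of (5) vanishes at the starred vectors. The latter condition is (e), and it gives $L^*=-H(y^*,\lambda^*)$.

*Assertion 1.* If $(x^*,\kappa^*)$ is optimal and $(y^*,\lambda^*)$ is a P vector, Lemma 2a gives

$$L^*\le\sup_D L(x^*,\kappa^*;\cdot)\le G(x^*,\kappa^*)=\varphi=\inf_Z L(\cdot\,;y^*,\lambda^*)\le L^*,$$

so equality holds throughout.

Conversely, assume (3) and (4). Assertion 2 gives $(x^*,\kappa^*)\in S$ and $G(x^*,\kappa^*)=L^*$. For every $(x,\kappa)\in S$, equation (4) and Lemma 2a give

$$L^*\le L(x,\kappa;y^*,\lambda^*)\le G(x,\kappa).$$

Thus $(x^*,\kappa^*)$ is optimal and $\varphi=L^*$ is finite. Equation (4) now says that $(y^*,\lambda^*)$ is a P vector. q.e.d.

### 3.2. Duality

By (6), maximizing $\inf_Z L$ over $D$ amounts to the following problem.

**PROBLEM B.** *Minimize $H$ over $T$, and denote the infimum by $\psi$.*

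The basic duality results of [1] can be read off from the preceding proof. They do not use Lemma 2b, so they require neither closedness nor convexity.

**Theorem 3** ([1, Theorem 5]). *If $(x,\kappa)\in S$ and $(y,\lambda)\in T$, then $G(x,\kappa)+H(y,\lambda)\ge0$. Equality holds if and only if (a)–(e) hold, and then both pairs are optimal for their problems.*

**Proof.** By (5) and Lemma 2a, $-H\le L\le G$ on $S\times T$. Equality holds on the left exactly under (e), and on the right exactly under (a)–(d). Since $-H\le G$ throughout $S\times T$, equality makes both pairs optimal. q.e.d.

**Corollary 3A** ([1, Theorem 6]). *Let $\varphi$ be finite. If a P vector exists, then $T\ne\emptyset$ and $\varphi+\psi=0$. If $T\ne\emptyset$ and $\varphi+\psi=0$, the P vectors are exactly the optimal solutions of problem B.*

**Proof.** By (6), the P vectors are the points of $T$ at which $H=-\varphi$. By Theorem 3, $H\ge-\varphi$ throughout $T$. q.e.d.
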